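\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Label Sets the Rate, Not the Schedule:\\
Universal Limits of Temporal Protocol Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A label that aggregates a long horizon is often predicted from a limited budget of noisy segments. Recent work shows that the value of a segment depends on the label, which suggests tailoring the acquisition schedule to each task. We bound what such tailoring can achieve for labels $\Theta_{g,T}=T^{-1}\int_0^T g\{Z(t)\}\dd t$ of a Gaussian trait--state process. First, we prove that the Bayes risk of any square-integrable Gaussian functional is convex in the information operator up to a factor below $1.299$, in every dimension. Second, we deduce a lower bound for all protocols fixed in advance. Over a long horizon, no choice of times, windows, and replication removes more than $23\%$ of the risk left by spreading the same measurement precision uniformly. This constant does not depend on the label, the kernel, the trait share, or the budget. Third, we construct labels for which concentrating the budget does help, so the best factor is at least $1.083$. The two bounds meet asymptotically when uniform dispersal receives $b$ times the budget: its worst-case risk ratio is $1+(1+o(1))/(eb\log b)$, with the sharp constant $1/e$. The label governs how much measurement is needed, but one schedule is nearly best for all labels.
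\end{abstract}

\section{Introduction}
When a benchmark is limited by its acquisition protocol, the natural response is to redesign the protocol. A study might move its visits, lengthen its recordings, or replicate some occasions and drop others. Such optimization requires a calibrated temporal model and ties the dataset to one prediction target. Before paying these costs, one would like to know the largest gain that any redesign could bring.

\citet{zhang2026label} analyzes protocol ceilings for a Gaussian process with a stable trait and a correlated state. That paper shows that the effective span of a window depends on the label. It also compares two uses of an equal segment budget and finds that dispersed occasions keep adding information after same-time replication has saturated. These are only two of the available protocols. The comparison leaves open whether a schedule adapted to the label could be far better than both.

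For a mean label, classical design theory suggests the answer. Risk is convex in the allocation of precision, so averaging a protocol over time shifts cannot hurt. Nonlinear labels break this argument. If one standard normal variable is observed with precision $x$, its normalized $k$th Hermite polynomial has Bayes risk $1-\{x/(1+x)\}^k$. This curve is strictly concave for $x<(k-1)/2$, so a few accurate measurements can be worth more than many rough ones. Occupation-time labels involve infinitely many such orders, and temporal correlation couples all measurement times.

The paper has three results. First, the failure of convexity is bounded by an absolute constant (Theorem~\ref{thm:convex}). Second, uniform dispersal is therefore within a factor $1.299$ of the best protocol for every label at once. This holds at every horizon for periodic processes (Theorem~\ref{thm:periodic}) and in the long-horizon limit of the trait--state model (Theorem~\ref{thm:long}). Third, an explicit example shows that no finite increase in budget makes dispersal dominate every protocol (Theorem~\ref{thm:example}). The budget multiple that guarantees a risk ratio of $1+\epsilon$ is asymptotic to $1/\{e\epsilon\log(1/\epsilon)\}$ (Corollary~\ref{cor:exchange}).

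\section{Related Work}
The model and its exact risk identity are due to \citet{zhang2026label}. A sequel develops target-aware design from exact marginal gains, and finds empirically that broad layouts are easier to distinguish than fine placements \citep{zhang2026counterfactual}. For stationary processes and uniform time averages, our bounds limit what any such search can gain over dispersal.

Combining convexity with invariance is a standard way to prove that a uniform design is optimal \citep{kiefer1959}. For noisy processes, \citet{bucklew1988} study designs for linear integrals, and \citet{bash2013} prove asymptotic optimality of equal power allocation for linear reconstruction. \citet{galicza2020} treat arbitrary transitive functions of independent coordinates, each either revealed exactly or hidden. They show that a fraction $p$ of the coordinates explains at most a fraction $p$ of the variance. We use the same averaging over translates. In our setting the risk is not convex and the uniform design is not optimal.

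Lower bounds for occupation functionals are known for noiseless observations on a given grid \citep{ngo2011,altmeyer2021}, and sequential designs for excursion volumes have a consistency theory \citep{bect2019}. Our bound ranges over all fixed noisy designs and all labels. We know of no earlier constant-factor guarantee of this kind.

Several tools below are borrowed. Parallel sums come from \citet{anderson1969}. The function in Lemma~\ref{lem:scalar} uses a symmetric-function ratio of \citet{marcus1957}; operator versions of such ratios appear in \citet{anderson1984}. Our convex minorant is the Bayesian Cram\'er--Rao bound of \citet{gill1995}, optimally weighted as in \citet{tsang2020} and written in Hermite coordinates, although the proofs do not use this identification. The scalar inequality $1-e^{-z}\le1.2985\,z/(1+z)$ was used by \citet{ali2019} to compare gradient flow with ridge regression. The first step of Theorem~\ref{thm:long} is a Toeplitz approximation in the style of \citet{grenander1958}.

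\section{Protocols Under a Precision Budget}
Following \citet{zhang2026label}, let
\begin{equation}
Z(t)=\sqrt\alpha\,M+\sqrt{1-\alpha}\,X(t),\qquad
\Theta_{g,T}=\frac1T\int_0^Tg\{Z(t)\}\dd t,
\end{equation}
with $0\le\alpha<1$. The trait $M$ is standard normal. The state $X$ is an independent, centered, unit-variance stationary Gaussian process with continuous correlation $\rho$. Put
\[
\gamma=(1-\alpha)\rho,\qquad r=\alpha+\gamma,\qquad
\tau_k=\int_0^\infty\rho(u)^k\dd u.
\]
The function $g$ is square integrable under the standard normal law. Write $C_g(v)$ for the covariance of $g(U)$ and $g(V)$ when $(U,V)$ is standard bivariate normal with correlation $v$. It is a power series in $v$ with nonnegative, summable coefficients. Conditioning on the trait gives the same model with $\alpha=0$ and a modified $g$, so our results also cover the state channel.

A protocol $\pi$ is a finite list of observations
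\[
Y_i=\int Z\dd\nu_i+\varepsilon_i,
\]
where each window $\nu_i$ is a probability measure on $[0,T]$ and the errors are independent centered Gaussians with precisions $p_i=1/\Var(\varepsilon_i)$. Its \emph{budget} is $\sum_ip_i$. Thus $N$ raw segments of noise variance $\sigma_\varepsilon^2$ have budget $N/\sigma_\varepsilon^2$, however they are grouped. The protocol may depend on $g,\alpha,\rho$, and $T$, but not on the observed values. Define
\begin{equation}
R_\pi^*=\E\Var(\Theta_{g,T}\mid Y_\pi),\qquad
R_T^{\rm opt}(\lambda)=\inf\{R_\pi^*:\pi\text{ has budget at most }\lambda T\}.
\end{equation}

The \emph{dispersed protocol} at rate $\lambda>0$ observes
\[
\dd Y(t)=Z(t)\dd t+\lambda^{-1/2}\dd W(t),\qquad 0\le t\le T,
\]
with $W$ an independent Brownian motion. Its risk is $R_T^{\rm disp}(\lambda)$. It is the limit of dividing the budget $\lambda T$ equally among more and more evenly spaced times. Corollary~\ref{cor:even} treats a finite number of times.

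\section{Protocol Risk in Operator Form}
Let $\cH$ be the closed linear span of the variables $Z_t=Z(t)$. For $h\in\cH$, let $hh^*$ denote the operator $v\mapsto\langle h,v\rangle h$. The information operators of a protocol $\pi$ and of a finite measure $\xi$ are
\[
J_\pi=\sum_ip_i\Big(\int Z_t\dd\nu_i\Big)\Big(\int Z_t\dd\nu_i\Big)^{\!*},
\qquad J(\xi)=\int Z_tZ_t^*\dd\xi(t).
\]
The dispersed protocol has information $J(\lambda\dd t)$. A square-integrable functional $F$ of $Z$ has Wiener chaos components $f_k\in\cH^{\otimes k}$, which we normalize so that $\Var F=\sum_{k\ge1}\|f_k\|^2$.

\begin{proposition}[Operator form of the risk]\label{prop:risk}
Let $P(J)=J(I+J)^{-1}$. The Bayes risk for $F$ under information $J$ is
\begin{equation}
R_F(J)=\sum_{k\ge1}\big\langle f_k,\{I-P(J)^{\otimes k}\}f_k\big\rangle.
\label{eq:operator}
\end{equation}
On bounded operators $J\succeq0$, this expression is nonincreasing and norm continuous.
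\end{proposition}
\begin{proof}
After whitening the noise, the observations span a Gaussian space $\{Ay\oplus y\}$, where $y$ ranges over the noise space and $AA^*=J$. The orthogonal projection $\Pi$ onto this space has compression $A(I+A^*A)^{-1}A^*=P(J)$ to $\cH$. Conditional expectation given a closed Gaussian subspace acts on the $k$th chaos as $\Pi^{\otimes k}$ \citep[Chapter~4]{janson1997}. This gives Eq.~\eqref{eq:operator}. The map $P(J)=I-(I+J)^{-1}$ preserves order, as do tensor powers of positive operators. Continuity follows by dominated convergence in $k$.
\end{proof}

Let $c(s,t)=\langle Z_s,(I+J)^{-1}Z_t\rangle$ be the posterior covariance. For $F=\Theta_{g,T}$, Eq.~\eqref{eq:operator} is the identity of \citet[Proposition~1]{zhang2026label}:
\begin{equation}
T^2R_F(J)=\int_0^T\!\!\int_0^T\big[C_g\{r(s-t)\}-C_g\{r(s-t)-c(s,t)\}\big]\dd s\dd t.
\label{eq:zhang}
\end{equation}

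\begin{remark}[Windows reduce to measures]
Jensen's inequality gives $J_\pi\preceq J(\sum_ip_i\nu_i)$. Conversely, Riemann sums approximate any $J(\xi)$ in norm by point protocols of the same budget. Hence $R_T^{\rm opt}(\lambda)$ is also the infimum of the risk over measures $\xi$ on $[0,T]$ of mass at most $\lambda T$.
\end{remark}

\section{Bayes Risk Is Almost Convex}
This section uses no temporal structure. For $b\ge1$, let $\kappa(b)$ be the smallest constant such that
\begin{equation}
R_F(b\bar J)\le\kappa(b)\,\E R_F(J)
\label{eq:kappa}
\end{equation}
for every separable Gaussian space, every $F\in L^2$, and every uniformly bounded random operator $J\succeq0$ with $\E J\preceq\bar J$. Convexity of the risk would mean $\kappa(1)=1$.

\begin{theorem}[Dimension-free near-convexity]\label{thm:convex}
For every $b\ge1$,
\begin{equation}
\kappa(b)\le\sup_{z>0}\Big(1+\frac1z\Big)\big(1-e^{-z/b}\big).
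\label{eq:first}
\end{equation}
In particular, $\kappa(1)<1.2985$ and $\kappa(2)<1.11$. As $b\to\infty$,
\begin{equation}
\kappa(b)\le1+\frac{1+o(1)}{e\,b\log b}.
\label{eq:second}
\end{equation}
\end{theorem}

Different realizations of $J$ need not commute, so a scalar concave envelope cannot simply be inserted into Jensen's inequality. We use majorants built from sums and parallel sums, which remain concave for operators. The constant $1/e$ requires the following majorant.

\begin{lemma}[Scalar comparison]\label{lem:scalar}
Fix $\eta\in(0,1)$. For $z\in(0,\infty)^m$, put $z_+=\sum_iz_i$ and
\[
Q(z)=\eta z_++(1-\eta)e\sum_{i=1}^m\frac{z_i(z_+-z_i)}{z_+}.
\]
Then $\prod_i(1+z_i)^{-1}\le1/Q(z)$. Suppose also that $d^\eta\ge4/\eta$, that
$\delta=\{(1-\eta)^2e\,d\log d\}^{-1}\le1/2$, and that every $z_i\ge2e/\eta$. Then
\begin{equation}
\frac1{Q(z)}\le\delta+(1-\delta)\prod_i(1+z_i/d)^{-1}.
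\label{eq:scalar}
\end{equation}
\end{lemma}
\begin{proof}
The first claim is immediate for $m=1$. For $m\ge2$, set $w_i=z_i/z_+$ and $y=\sum_iw_i(1-w_i)$, so that $Q=z_+\{\eta+(1-\eta)ey\}$. The weighted arithmetic--geometric mean inequality gives
\[
1+z_i\ge(1-w_i)^{-(1-w_i)}z_+^{w_i}\ge e^{w_i(1-w_i)}z_+^{w_i}.
\]
Therefore $\prod_i(1+z_i)\ge z_+e^y\ge z_+\max(1,ey)\ge Q$.

For Eq.~\eqref{eq:scalar}, we may assume $Q<1/\delta$. Since $z_+y\ge z_+-\max_iz_i$, this implies
\[
z_+-\max_iz_i<(1-\eta)d\log d.
\]
If $z_+\le d$, then $\prod_i(1+z_i/d)\le e\le\eta z_+/2$. If $z_+>d$, separating the largest factor gives
\[
\prod_i(1+z_i/d)\le\frac{2z_+}{d}\,d^{1-\eta}\le\frac{\eta z_+}{2}.
\]
In both cases $1/Q\le1/(\eta z_+)\le\frac12\prod_i(1+z_i/d)^{-1}$, and $\frac12\le1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Adding a small multiple of $I$ to both $J$ and $\bar J$, and then using continuity, we may assume that both are bounded below by a positive constant.

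\emph{Networks.} The parallel sum $A:B=(A^{-1}+B^{-1})^{-1}$ satisfies
\[
\langle v,(A:B)v\rangle=\min_{v_1+v_2=v}\{\langle v_1,Av_1\rangle+\langle v_2,Bv_2\rangle\}.
\]
It is therefore monotone, and $\E(A:B)\preceq(\E A):(\E B)$. On $\cH^{\otimes k}$, let $J_i$ act as $J$ on the $i$th factor. Call $\Phi(J)$ a \emph{network} if it is built from $I,J_1,\dots,J_k$ by sums, parallel sums, and positive multiples. Induction on the construction gives
\begin{equation}
\E\Phi(J)\preceq\Phi(\bar J).
\label{eq:jensen}
\end{equation}
For one fixed $J$, the operators $z_i=J_i^{-1}$ commute. Scalar inequalities in $z_1,\dots,z_k$ therefore hold for them by the spectral theorem. In this notation $P(bJ)^{\otimes k}=\prod_i(1+z_i/b)^{-1}$.

\emph{Proof of Eq.~\eqref{eq:first}.} Take $\Phi(J)=I:J_1:\dots:J_k=(1+z_+)^{-1}$, and let $\bar\kappa$ be the supremum in Eq.~\eqref{eq:first}. We have
\begin{equation}
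\frac{z_+}{1+z_+}\le1-\prod_i(1+z_i)^{-1},\qquad
1-\prod_i(1+z_i/b)^{-1}\le1-e^{-z_+/b}\le\bar\kappa\,\frac{z_+}{1+z_+}.
\label{eq:sandwich}
\end{equation}
Apply the second inequality at $\bar J$, then Eq.~\eqref{eq:jensen}, and then the first inequality at $J$:
\[
I-P(b\bar J)^{\otimes k}\preceq\bar\kappa\{I-\Phi(\bar J)\}
\preceq\bar\kappa\,\E\{I-\Phi(J)\}
\preceq\bar\kappa\,\E\{I-P(J)^{\otimes k}\}.
\]
Pairing with $f_k$ and summing proves Eq.~\eqref{eq:first}. The supremum is attained at $z=by$, where $y>0$ solves $e^y=1+y+by^2$. Its value is $1.2984\ldots$ for $b=1$ and $1.109\ldots$ for $b=2$.

\emph{Proof of Eq.~\eqref{eq:second}.} Fix $\eta\in(0,1)$, and put $a=2e/\eta$ and $d=b-a$. For large $b$, the conditions on $d$ and $\delta$ in Lemma~\ref{lem:scalar} hold. We give the random protocol the additional information $a\bar J$ for free. Set
\[
S=(I+a\bar J)^{-1},\qquad J'=S^{1/2}JS^{1/2},\qquad \bar J'=S^{1/2}\bar JS^{1/2}.
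\]
Then $\E J'\preceq\bar J'\preceq I/a$.

The function $1/Q$ is a network in $x_i=1/z_i$. Indeed, $1/z_+$ is the parallel sum of all the $x_i$. For $m\ge2$,
\[
\frac{z_+}{z_i(z_+-z_i)}=x_i+\Big(\sum_{j\ne i}x_j^{-1}\Big)^{-1},
\]
and $1/Q$ is a parallel sum of positive multiples of these expressions and of $1/z_+$. Apply the first claim of Lemma~\ref{lem:scalar} at $J'$, then Eq.~\eqref{eq:jensen}, and then Eq.~\eqref{eq:scalar} at $\bar J'$, whose inverse is at least $aI$. This gives
\begin{equation}
\E P(J')^{\otimes m}\preceq\delta I+(1-\delta)P(d\bar J')^{\otimes m}
\label{eq:sector}
\end{equation}
for all $m\ge1$. The case $m=0$ is trivial.

Since $I+a\bar J+J=S^{-1/2}(I+J')S^{-1/2}$, and similarly with $d\bar J$ in place of $J$,
\begin{align*}
P(a\bar J+J)&=(I-S)+S^{1/2}P(J')S^{1/2},\\
P(b\bar J)&=(I-S)+S^{1/2}P(d\bar J')S^{1/2},\\
I&=(I-S)+S^{1/2}\,I\,S^{1/2}.
\end{align*}
Expand the $k$th tensor power of each line according to the set of factors that use the second summand. For a set of size $m$, conjugate Eq.~\eqref{eq:sector} by $(S^{1/2})^{\otimes m}$ and tensor it with $I-S\succeq0$ on the other factors. Summing over sets yields
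\[
\E P(J)^{\otimes k}\preceq\E P(a\bar J+J)^{\otimes k}
\preceq\delta I+(1-\delta)P(b\bar J)^{\otimes k}.
\]
Thus $\E R_F(J)\ge(1-\delta)R_F(b\bar J)$, and
$\limsup_{b\to\infty}\{\kappa(b)-1\}\,eb\log b\le(1-\eta)^{-2}$. Let $\eta\downarrow0$.
\end{proof}

\begin{remark}[A convex relaxation for any target]
With $\Phi=I:J_1:\dots:J_k$ in order $k$, the function $L_F(J)=\sum_k\langle f_k,\{I-\Phi(J)\}f_k\rangle$ is convex. Equation~\eqref{eq:sandwich} gives $L_F\le R_F\le1.299\,L_F$. A minimizer of $L_F$ over any family of designs is therefore within a factor $1.299$ of the best design in that family, with or without stationarity.
\end{remark}

\section{A Risk Floor for Every Protocol}
On a periodic horizon, symmetry turns near-convexity directly into a lower bound.

\begin{theorem}[Periodic horizon]\label{thm:periodic}
Let $Z$ be a centered, mean-square continuous, stationary Gaussian process on a circle of length $L$. Let $F\in L^2$ be invariant under time shifts. For every $b\ge1$ and every measure $\xi$ of mass at most $\lambda L$,
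\[
R_F\{J(\xi)\}\ge\frac{R_F\{J(b\lambda\dd t)\}}{\kappa(b)}.
\]
\end{theorem}
\begin{proof}
Let $\xi_h$ be the translate of $\xi$ by a uniformly distributed shift $h$. Stationarity and invariance give $R_F\{J(\xi_h)\}=R_F\{J(\xi)\}$. The mean of $\xi_h$ is uniform with density at most $\lambda$, so $\E J(\xi_h)\preceq J(\lambda\dd t)$. Apply Eq.~\eqref{eq:kappa}.
\end{proof}

An interval has no such symmetry, and a protocol can place unbounded precision near an endpoint. To control all protocols together, we use a mild decay condition. It holds for the Ornstein--Uhlenbeck (OU), Mat\'ern, and squared-exponential kernels.

\begin{assumption}\label{ass:decay}
There is a nonincreasing integrable function $\bar\rho$ with $0\le\rho(u)\le\bar\rho(|u|)$.
\end{assumption}

Write $\hat\gamma(\omega)=\int_\R\gamma(u)e^{-i\omega u}\dd u$ and $\psi_\lambda(x)=x/(1+\lambda x)$, and define
\[
c_\lambda(u)=\frac1{2\pi}\int_\R\psi_\lambda\{\hat\gamma(\omega)\}e^{i\omega u}\dd\omega,
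\qquad
\widetilde C(v)=C_g(\alpha+v)-C_g(\alpha)-C_g'(\alpha)v.
\]
Let $m_\lambda=1/\lambda$ if $\alpha>0$, and $m_\lambda=\psi_\lambda\{\hat\gamma(0)\}$ if $\alpha=0$. Set
\begin{equation}
\cR_g(\lambda)=C_g'(\alpha)\,m_\lambda+
\int_\R\big[\widetilde C\{\gamma(u)\}-\widetilde C\{\gamma(u)-c_\lambda(u)\}\big]\dd u.
\label{eq:rate}
\end{equation}
Both $\gamma$ and $\gamma-c_\lambda$ are square-integrable covariance functions bounded by $1-\alpha$. Since $\widetilde C(v)=O(v^2)$, the integral converges.

\begin{theorem}[Long-horizon floor]\label{thm:long}
Under Assumption~\ref{ass:decay}, for every label $g$, every $\lambda>0$, and every $b\ge1$,
\begin{equation}
\lim_{T\to\infty}T R_T^{\rm disp}(\lambda)=\cR_g(\lambda),
\qquad
\liminf_{T\to\infty}T R_T^{\rm opt}(\lambda)\ge\frac{\cR_g(b\lambda)}{\kappa(b)}.
\label{eq:floor}
\end{equation}
In particular, $\liminf_{T}T R_T^{\rm opt}(\lambda)\ge0.77\,\cR_g(\lambda)$.
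\end{theorem}
\begin{proof}
For a kernel $v$ on $[0,T]^2$, let $\|v\|_2$ be its $L^2$ norm, which is also its Hilbert--Schmidt norm. Put $N(v)=\iint\widetilde C(v)$. Equation~\eqref{eq:zhang} becomes
\begin{equation}
T^2R=C_g'(\alpha)\iint c+N(\gamma)-N(\gamma-c).
\label{eq:split}
\end{equation}

We use two stability facts. First, for kernels with values in $[-1-\alpha,1-\alpha]$,
\begin{equation}
\|v\|_2^2=O(T)\ \text{ and }\ \|v-v'\|_2^2=o(T)
\quad\Longrightarrow\quad N(v)-N(v')=o(T).
\label{eq:stable}
\end{equation}
To see this, write $\widetilde C(v)=v^2h(v)$ with $h$ continuous on that interval. Replacing $h$ by a polynomial within uniform distance $\epsilon$ changes each integral by $O(\epsilon T)$. For a polynomial, the difference is at most a constant times $(\|v\|_2+\|v'\|_2)\|v-v'\|_2=o(T)$. Now let $\epsilon\downarrow0$.

Second, for positive operators,
\begin{equation}
\psi_\lambda(A)-\psi_\lambda(B)=(I+\lambda A)^{-1}(A-B)(I+\lambda B)^{-1}.
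\label{eq:resolvent}
\end{equation}
Hence $\psi_\lambda$ increases neither the rank nor the Hilbert--Schmidt norm of a difference.

\emph{Step 1: the dispersed limit.} Let $K_T$ and $G_T$ have kernels $r(s-t)$ and $\gamma(s-t)$ on $L^2[0,T]$. The dispersed posterior covariance is $c=\psi_\lambda(K_T)$. It differs from $\psi_\lambda(G_T)$ by an operator of rank at most one and norm at most $1/\lambda$.

Let $G$ be convolution by $\gamma$ on $L^2(\R)$, so that $\psi_\lambda(G)$ is convolution by $c_\lambda$. The two blocks of $G$ linking $[0,T]$ with its complement have total squared Hilbert--Schmidt norm
\[
2\int_\R\min(|u|,T)\gamma(u)^2\dd u=o(T).
\]
Deleting them and using Eq.~\eqref{eq:resolvent} gives $\|c-c_\lambda\|_2^2=o(T)$ on $[0,T]^2$. By Eq.~\eqref{eq:stable}, $\{N(\gamma)-N(\gamma-c)\}/T$ tends to the integral in Eq.~\eqref{eq:rate}.

Let $\chi$ be the constant unit vector of $L^2[0,T]$. Then $T^{-1}\iint c=\langle\chi,\psi_\lambda(K_T)\chi\rangle$. If $\alpha>0$, the inequality $K_T\succeq\alpha T\chi\chi^*$ places this number between $\psi_\lambda(\alpha T)$ and $1/\lambda$. If $\alpha=0$, integrability of $\gamma$ gives $\|K_T\chi-\hat\gamma(0)\chi\|\to0$. In both cases the limit is $m_\lambda$. This proves the first claim.

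\emph{Step 2: a periodic comparison process.} Fix $\eta>0$ and let $L=(1+\eta)T$. Define
\[
\rho^\circ(u)=\frac{\sum_{n\in\mathbb Z}\rho(u+nL)}{\sum_{n\in\mathbb Z}\rho(nL)}.
\]
This is a continuous correlation function on the circle of length $L$, because its Fourier coefficients are positive multiples of values of $\hat\gamma\ge0$. Let $Z^\circ$ have correlation $r^\circ=\alpha+(1-\alpha)\rho^\circ$. For $|u|\le T$,
\[
\sum_{n\ne0}\rho(u+nL)\le2\bar\rho(\eta T)+\frac2L\int_{\eta T}^\infty\bar\rho=o(1/T),
\]
since $u\bar\rho(u)\to0$. Consequently,
\begin{equation}
\sup_{|u|\le T}|r^\circ(u)-r(u)|=o(1/T).
\label{eq:close}
\end{equation}
On the larger square $[0,L]^2$,
\[
\|r^\circ-r\|_2^2\le\iint|\rho^\circ-\rho|
\le\int_\R\min(|u|,L)\rho(u)\dd u+o(1)=o(L).
\]
Constants are eigenfunctions of $r^\circ$, with eigenvalue $\alpha L+\hat\gamma(0)+o(1)$. Let $\Theta_L^\circ$ be the average of $g(Z^\circ)$ over the circle. Equations~\eqref{eq:split}--\eqref{eq:resolvent} and Step~1 at horizon $L$ now give
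\begin{equation}
L\,R_{\Theta_L^\circ}\{J(b\lambda\dd t)\}\longrightarrow\cR_g(b\lambda).
\label{eq:circlelimit}
\end{equation}

\emph{Step 3: transfer of an arbitrary protocol.} For each $T$, take any protocol $\pi$ of budget at most $\lambda T$. Replace it by the measure
\[
\xi=\sum_ip_i\nu_i+\eta\lambda\Ind_{[0,T]}\dd t.
\]
This does not increase the risk, and $\xi$ has mass at most $\lambda L$. Let $K$ and $K^\circ$ have kernels $r$ and $r^\circ$ on $L^2(\xi)$. The posterior covariances $c$ and $c^\circ$ under $\xi$ are the kernels of $\psi_1(K)$ and $\psi_1(K^\circ)$. Equations~\eqref{eq:resolvent} and~\eqref{eq:close}, together with $\psi_1(x)^2\le x$, give
\[
\|c-c^\circ\|_{L^2(\xi\otimes\xi)}\le\lambda L\cdot o(1/T)=o(1),
\qquad
\|c\|_{L^2(\xi\otimes\xi)}^2\le\operatorname{tr}K\le\lambda L.
\]
Because $\xi\ge\eta\lambda\dd t$ on $[0,T]$, it follows that $\|c-c^\circ\|_2=o(1)$ and $\|c\|_2^2=O(T)$. In particular, $|\iint(c-c^\circ)|\le T\|c-c^\circ\|_2=o(T)$. Let $\Theta_T^\circ$ be the average of $g(Z^\circ)$ over $[0,T]$. Equations~\eqref{eq:split} and~\eqref{eq:stable} yield
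\begin{equation}
TR_\pi^*\ge T\,R_{\Theta_T^\circ}\{J(\xi)\}-o(1),
\label{eq:transfer}
\end{equation}
uniformly in $\pi$.

\emph{Step 4: completing the label.} We have $\Theta_L^\circ-\Theta_T^\circ=\int_0^Lw(t)g\{Z^\circ(t)\}\dd t$, where $\int w=0$ and $\int w^2=1/T-1/L\le\eta/T$. Convexity of $C_g$ on $[0,1]$ gives $0\le C_g(r^\circ)-C_g(\alpha)\le C_g(1)\rho^\circ$. By Young's convolution inequality,
\[
\Var(\Theta_L^\circ-\Theta_T^\circ)\le2\tau_1C_g(1)\eta/T.
\]
The square root of the Bayes risk is a seminorm in the label and is bounded by the standard deviation. Apply Theorem~\ref{thm:periodic} to $\Theta_L^\circ$ and combine it with Eqs.~\eqref{eq:circlelimit} and~\eqref{eq:transfer}:
\[
\liminf_{T\to\infty}\sqrt{TR_T^{\rm opt}(\lambda)}
\ge\sqrt{\frac{\cR_g(b\lambda)}{(1+\eta)\kappa(b)}}-\sqrt{2\tau_1C_g(1)\eta}.
\]
Letting $\eta\downarrow0$ proves Eq.~\eqref{eq:floor}. Finally, $1/1.2985>0.77$.
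\end{proof}

The floor already applies to every finite protocol. The next result shows how closely the finite evenly spaced protocol of \citet{zhang2026label} approaches it.

\begin{corollary}[Evenly spaced segments]\label{cor:even}
Divide $[0,T]$ into cells of length $\Delta$ and observe each midpoint once with noise variance $\sigma_\varepsilon^2$, so that $\lambda=1/(\Delta\sigma_\varepsilon^2)$. Let $\zeta^2=2/\sigma_\varepsilon^2$ if $\rho$ is nonincreasing on $[0,\infty)$. Alternatively, let $\zeta^2=V\Delta/(4\sigma_\varepsilon^2)$ if $\rho$ is absolutely continuous and $\rho'$ has total variation $V$ on $\R$. With $\theta=1+\zeta+\zeta^2$, the risk satisfies $R_T^{\rm even}\le\theta R_T^{\rm disp}(\lambda)$. Under Assumption~\ref{ass:decay}, therefore,
\[
\limsup_{T\to\infty}TR_T^{\rm even}\le1.299\,\theta\,\liminf_{T\to\infty}TR_T^{\rm opt}(\lambda).
\]
\end{corollary}
\begin{proof}
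Let $t_i$ be the midpoints and $|u|<\Delta/2$. The vectors $Z_{t_i+u}-Z_{t_i}$ have Gram entries $2\gamma(n\Delta)-\gamma(n\Delta+u)-\gamma(n\Delta-u)$. The intervals $[n\Delta-|u|,n\Delta+|u|]$ are disjoint, so the absolute row sums are at most $2$ in the first case and $V|u|$ in the second. These sums bound the norm of the Gram matrix. Averaging over $u$ and applying Minkowski's inequality gives
\[
\langle h,J_{\rm disp}h\rangle^{1/2}\le\langle h,J_{\rm even}h\rangle^{1/2}+\zeta\|h\|.
\]
Thus $I+J_{\rm disp}\preceq\theta(I+J_{\rm even})$, which implies
\[
P(J_{\rm disp})\preceq I-\theta^{-1}\{I-P(J_{\rm even})\}.
\]
For $x_i\in[0,1]$, the function $t\mapsto1-\prod_i(1-tx_i)$ is concave on $[0,1]$ and vanishes at zero. Hence
$I-P(J_{\rm disp})^{\otimes k}\succeq\theta^{-1}\{I-P(J_{\rm even})^{\otimes k}\}$. Apply Eq.~\eqref{eq:operator} and Theorem~\ref{thm:long}.
\end{proof}

For the OU kernel $e^{-|u|/\tau}$, one may take $\zeta^2=\min(2,\Delta/\tau)/\sigma_\varepsilon^2$. Some dependence on the noise is unavoidable here. As $\sigma_\varepsilon\to0$, one window covering the horizon determines a mean label, whereas finitely many OU point values do not.

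\section{What Concentration Can Gain}
We now construct a protocol that beats dispersal by leaving part of the horizon unobserved. Let $H_k$ be the probabilists' Hermite polynomial.

\begin{theorem}[Concentrated protocols]\label{thm:example}
Let $\alpha=0$, $\rho(u)=\{\sin(u/2)/(u/2)\}^2$, and $g_k=H_k/\sqrt{k!}$. Fix $b\ge1$ and $x\in(0,1]$, and set $\lambda_k=kx/\pi$. As $k\to\infty$ through even integers,
\begin{equation}
\frac{\cR_{g_k}(b\lambda_k)}{2\tau_k}\longrightarrow1-e^{-1/(bx)},
\qquad
\limsup_{T\to\infty}\frac{TR_T^{\rm opt}(\lambda_k)}{2\tau_k}\le1-\frac xe+o(1).
\label{eq:example}
\end{equation}
\end{theorem}
\begin{proof}
Assumption~\ref{ass:decay} holds with $\bar\rho(u)=\min(1,4/u^2)$, and $\hat\gamma(\omega)=2\pi(1-|\omega|)_+$. Since $C_{g_k}(v)=v^k$, Eq.~\eqref{eq:rate} gives
\[
\cR_{g_k}(\lambda)=2\tau_k-E_k(\lambda),\qquad E_k(\lambda)=\int_\R(\rho-c_\lambda)^k\dd u.
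\]
Dominated convergence in $\omega$ shows that $\lambda c_\lambda(u)\to\sin(u)/(\pi u)$ uniformly as $\lambda\to\infty$.

Fix $y>0$ and take $\lambda=ky/\pi$. Then $\sup|c_\lambda|=O(1/k)$, and at $u=v/\sqrt k$,
\[
\rho^k\to e^{-v^2/12},\qquad(\rho-c_\lambda)^k\to e^{-v^2/12-1/y}.
\]
On $|u|\le1$, both functions are bounded by a constant times $\rho^k\le e^{-v^2/12}$. On $|u|>1$, both $\rho$ and $|\rho-c_\lambda|$ are eventually bounded by a constant less than one. Plancherel's theorem gives $\int(\rho-c_\lambda)^2\le\int\rho^2$, so this region contributes an exponentially small amount. It follows that
\begin{equation}
E_k(ky/\pi)/(2\tau_k)\longrightarrow e^{-1/y}.
\label{eq:profile}
\end{equation}
Taking $y=bx$ proves the first claim.

For the second, observe only $[0,xT]$, at rate $k/\pi$. This uses the budget $\lambda_kT$. By Eq.~\eqref{eq:zhang}, the explained variance is $T^{-2}\iint(\rho-c)^k$. Since $k$ is even, restricting the integral to $[0,xT]^2$ can only decrease it. Theorem~\ref{thm:long} at horizon $xT$ shows that the restricted integral is $xTE_k(k/\pi)+o(T)$. The label variance is $2\tau_k/T+o(1/T)$. Hence
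\[
TR_T^{\rm opt}(\lambda_k)\le2\tau_k-xE_k(k/\pi)+o(1),
\]
and Eq.~\eqref{eq:profile} with $y=1$ finishes the proof.
\end{proof}

Let $\kappa^*(b)$ be the smallest constant that can replace $\kappa(b)$ in Eq.~\eqref{eq:floor}, over all admissible $g,\alpha,\rho$, and $\lambda$. It is the worst long-horizon risk ratio between dispersal with $b$ times the budget and the best label-specific protocol.

\begin{corollary}[Sharp trade-off between budget and design]\label{cor:exchange}
We have $1.083<\kappa^*(1)<1.299$, and $\kappa^*(b)>1$ for every finite $b$. As $b\to\infty$,
\begin{equation}
\kappa^*(b)=1+\frac{1+o(1)}{e\,b\log b}.
\end{equation}
Thus the least budget multiple with which dispersal guarantees a risk ratio of $1+\epsilon$ is $(1+o(1))/\{e\epsilon\log(1/\epsilon)\}$ as $\epsilon\downarrow0$.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:long} and~\ref{thm:example} give
\[
\sup_{0<x\le1}\frac{1-e^{-1/(bx)}}{1-x/e}\le\kappa^*(b)\le\kappa(b).
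\]
At $b=1$ and $x=0.3$, the ratio is $1.0839\ldots$. For any fixed $b$, it exceeds one when $x$ is small. For $\eta>0$ and $x=1/\{(1+\eta)b\log b\}$, its numerator is $1-b^{-1-\eta}$, so the ratio is
\[
1+\frac{1+o(1)}{(1+\eta)\,e\,b\log b}.
\]
Let $\eta\downarrow0$ and use Theorem~\ref{thm:convex} for the upper bounds. The last statement follows by inverting the nonincreasing function $\kappa^*$.
\end{proof}

The example also shows why the guarantee concerns residual risk. At equal budgets, the two explained fractions approach $e^{-1/x}$ and at least $x/e$. Their ratio is unbounded as $x\downarrow0$, although both protocols then explain very little.

\section{Implications for Benchmark Design}
A ceiling computed for one protocol leaves open whether rescheduling could raise it. Theorem~\ref{thm:long} gives a ceiling for the budget itself. Let $\cI=1-R/\Var(\Theta_{g,T})$ denote explainability in the state channel. In the long-horizon limit, every protocol of the same budget satisfies
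\begin{equation}
\cI_\pi\le\cI_{\rm disp}+0.23\,(1-\cI_{\rm disp}).
\label{eq:ceiling}
\end{equation}
Evaluating this ceiling requires the kernel. Running the dispersed protocol does not, and the resulting data are near-optimal even for labels defined after collection.

The label still controls the return on additional measurement. For an OU state and the occupation label $g(z)=\Ind\{z>0\}$, we have $C_g(v)=\arcsin(v)/(2\pi)$. With $\beta=\sqrt{1+2\lambda\tau}$, the posterior covariance is $c_\lambda(u)=\beta^{-1}e^{-\beta|u|/\tau}$, and Eq.~\eqref{eq:rate} becomes
\begin{equation}
\cR_g(\lambda)=\frac\tau\pi\int_0^\infty
\big[\arcsin(e^{-u})-\arcsin(e^{-u}-\beta^{-1}e^{-\beta u})\big]\dd u.
\label{eq:ou}
\end{equation}
Substitute $u=y/\beta$. Since $\arcsin$ is $\frac12$-H\"older, $\sqrt\beta$ times the integrand is $O(e^{-y/2})$. Dominated convergence gives, as $\lambda\to\infty$,
\[
\cR_g(\lambda)\sim\frac{\sqrt2\,\tau}{\pi}(2\lambda\tau)^{-3/4}
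\int_0^\infty\big(\sqrt{y+e^{-y}}-\sqrt y\,\big)\dd y.
\]
By Theorem~\ref{thm:long}, the best fixed protocol has long-horizon risk of order $\lambda^{-3/4}/T$ for this label, compared with $\lambda^{-1}/T$ for the mean. No placement or windowing changes these exponents.

The equal-budget experiment of \citet{zhang2026label} uses $64$ unit-noise segments at $T/\tau=20$ and reports explainability $0.808$ for even spacing. At the same rate $\lambda\tau=3.2$, quadrature of Eq.~\eqref{eq:ou} gives $\cI_{\rm disp}\approx0.82$, so Eq.~\eqref{eq:ceiling} caps all protocols near $0.86$. These last two figures are long-horizon values, not bounds for that finite experiment.

\section{Limitations and Conclusion}
The trade-off is sharp as the budget multiple grows, including its leading constant. At equal budgets, we have only located the best factor between $1.083$ and $1.299$; its exact value remains open. The extremal example uses high-order polynomial labels, and a particular label may allow a much smaller gain.

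The floor covers protocols chosen before the data are seen, with independent Gaussian errors and cost proportional to precision. It does not cover sequential acquisition, and a separate cost per visit would change the comparison with dispersal. Near-optimality of dispersal also relies on stationarity and on a label that weights time uniformly, although Theorem~\ref{thm:convex} needs neither. On an interval the floor is asymptotic in the horizon; on a circle it holds at every horizon.

Within this scope, the dependence of timescales on the label has limited consequences for scheduling. Different labels can require very different budgets. Once the budget is fixed, the best label-specific protocol retains at least $77\%$ of the risk of uniform dispersal.

\begin{thebibliography}{99}
\bibitem[Ali et~al.(2019)]{ali2019}
Ali, A.; Kolter, J.~Z.; and Tibshirani, R.~J. 2019. A continuous-time view of early stopping for least squares regression. In \emph{AISTATS}.

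\bibitem[Altmeyer(2021)]{altmeyer2021}
Altmeyer, R. 2021. Approximation of occupation time functionals. \emph{Bernoulli} 27. arXiv:1706.03418.

\bibitem[Anderson and Duffin(1969)]{anderson1969}
Anderson, W.~N.; and Duffin, R.~J. 1969. Series and parallel addition of matrices. \emph{Journal of Mathematical Analysis and Applications} 26.

\bibitem[Anderson et~al.(1984)]{anderson1984}
Anderson, W.~N.; Morley, T.~D.; and Trapp, G.~E. 1984. Symmetric function means of positive operators. \emph{Linear Algebra and its Applications} 60.

\bibitem[Bash et~al.(2013)]{bash2013}
Bash, B.~A.; Goeckel, D.; and Towsley, D. 2013. Asymptotic optimality of equal power allocation for linear estimation of WSS random processes. arXiv:1212.2316.

\bibitem[Bect et~al.(2019)]{bect2019}
Bect, J.; Bachoc, F.; and Ginsbourger, D. 2019. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli} 25. arXiv:1608.01118.

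\bibitem[Bucklew and Cambanis(1988)]{bucklew1988}
Bucklew, J.~A.; and Cambanis, S. 1988. Estimating random integrals from noisy observations: Sampling designs and their performance. \emph{IEEE Transactions on Information Theory} 34.

\bibitem[Galicza and Pete(2020)]{galicza2020}
Galicza, P.; and Pete, G. 2020. Sparse reconstruction in spin systems I: iid spins. arXiv:2010.10483.

\bibitem[Gill and Levit(1995)]{gill1995}
Gill, R.~D.; and Levit, B.~Y. 1995. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

\bibitem[Grenander and Szeg\H{o}(1958)]{grenander1958}
Grenander, U.; and Szeg\H{o}, G. 1958. \emph{Toeplitz Forms and Their Applications}. University of California Press.

\bibitem[Janson(1997)]{janson1997}
Janson, S. 1997. \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Kiefer(1959)]{kiefer1959}
Kiefer, J. 1959. Optimum experimental designs. \emph{Journal of the Royal Statistical Society B} 21.

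\bibitem[Marcus and Lopes(1957)]{marcus1957}
Marcus, M.; and Lopes, L. 1957. Inequalities for symmetric functions and Hermitian matrices. \emph{Canadian Journal of Mathematics} 9.

\bibitem[Ngo and Ogawa(2011)]{ngo2011}
Ngo, H.-L.; and Ogawa, S. 2011. On the discrete approximation of occupation time of diffusion processes. \emph{Electronic Journal of Statistics} 5.

\bibitem[Tsang(2020)]{tsang2020}
Tsang, M. 2020. Physics-inspired forms of the Bayesian Cram\'er--Rao bound. arXiv:2007.04849.

\bibitem[Zhang(2026a)]{zhang2026label}
Zhang, X. 2026a. The label defines the timescale: Trait--state limits of temporal-aggregate learning. arXiv:2608.01587.

\bibitem[Zhang(2026b)]{zhang2026counterfactual}
Zhang, X. 2026b. Counterfactual evaluation of temporal observation protocols. arXiv:2608.22221.
\end{thebibliography}
\end{document}
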